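# Sharp Thresholds for Parametric Verification with Growing Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bozga, Iosif and Sifakis prove parametric systems deadlock-free using trap invariants and Ashcroft invariants, the latter obtained by exploring windows of constant width. We determine what is gained by allowing width $f(n)$ in the instance of size $n$, for every unbounded $f$ that meets mild growth and computability conditions. For symmetric rings with local interactions, verified by windows alone, the answer depends on the series $\sum_n 1/(nf(n))$. If it diverges, every system proved with width $O(f)$ is proved with constant width, and it is decidable whether width $f$ suffices. If it converges, some ring needs width $\Theta(f)$, and the question is undecidable. The frontier therefore passes between $\log n\log\log n$ and $\log n\,(\log\log n)^2$. For pipelines verified by windows, and for symmetric rings verified by windows and traps, the same dichotomy holds with the frontier at $\log n$.

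## 1 Introduction

A parametric system is a family of finite-state systems, one for each number $n$ of replicated components. Verifying it means showing that no member of the family reaches an error, such as a deadlock. This is undecidable [2], so automatic methods fix a class of invariants and test whether it excludes the errors.

Bozga, Iosif and Sifakis [5] use two such classes. *Trap invariants* are read off the Petri net of the system. When these are too weak, *Ashcroft invariants* [3] are added. To obtain one, they cut out a *window* of a few components, let the missing partners agree to every interaction, and enumerate the states that the window can reach. For windows of fixed width, both classes are definable in WS1S, so one decidable test covers all $n$.

Later work has added further regular classes of invariants [4, 9]. Czerner et al. [8] decide the test for every regular abstraction framework, including the views of [1] of any fixed size. For general Ashcroft invariants, greater width gives more power [11], and program reductions can lower the width needed [10]. The existence of a universal invariant is undecidable in general [13]. In these results the width does not depend on $n$.

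A natural way to strengthen the method of [5] is to let the windows grow with the instance. A window of width $O(\log n)$, for example, still has polynomially many states. We ask how fast windows must grow before they prove a new system, and how fast they may grow before the test becomes undecidable.

***Our Contribution.*** The two questions have the same answer, which we determine for all *admissible* functions $f$ (Definition 3). Below the threshold, width $O(f)$ collapses to constant width and the test for width $f$ is decidable. Above it, some system needs width $\Theta(f)$ and the test is undecidable.

| Systems | Invariants | $f$ is above the threshold iff |
|---|---|---|
| symmetric rings | windows | $\sum_n 1/(nf(n))<\infty$ |
| symmetric rings | windows and traps | $f=\Omega(\log n)$ |
| pipelines | windows | $f=\Omega(\log n)$ |
| all systems of §2 | windows, with or without traps | $f=\Omega(\log n)$ |

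The first row is the main result. Its collapse half is an entropy argument, which closes a long spurious deadlock into a short ring. Its other half interleaves infinitely many counter bits, and the series appears there as Kraft's inequality. The second row shows that traps change the set of possible growth rates.

The closest earlier result we know comes from ergodic optimization. Bressaud and Quas [6] show that, for every nonempty subshift, some word of period $2^{o(\ell)}$ has all its factors of length $\ell$ in the subshift. They also give examples limiting how much this can be improved. Combined with our Lemma 2, their bound already excludes width $\Theta(\log n)$ in the first row. Our Lemma 3 sharpens it to the convergence of a series, and Proposition 1 shows that this criterion is exact. We do not know of an earlier statement of the criterion.

We also borrow three ideas. The logarithmic gap follows the pumping argument for one-way space-bounded machines [14]. The interleaving is in the style of Toeplitz sequences [12]. The search for gaps in growth rates is modelled on distributed graph algorithms [7].

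***Running Example.*** Consider a ring of components with states $\iota,0,\ldots,q-1$, all starting in $\iota$. A component in $\iota$ may idle. If its right neighbour holds a number $b$, it may instead take the value $b-1 \bmod q$. The deadlocks are the configurations without $\iota$, and none is reachable, because no first number can ever appear.

A window of consecutive components cannot see this, since its last component may obtain any number from the missing neighbour. The window learns only that the numbers increase by one from left to right. If $q$ does not divide $n$, this is impossible around the ring, so width 2 suffices. If $q$ divides $n$, only the whole ring refutes the deadlock $01\cdots(q-1)01\cdots(q-1)$.

For the width to grow slowly, wider windows must see ever larger counters. All these counters must be stored in the same components, and our series measures whether they fit.

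## 2 Parametric Systems and Their Windows

We write $[n]=\{0,\ldots,n-1\}$ and take logarithms in base 2. A language is *factorial* if it is closed under taking nonempty factors. The *cyclic factors* of a word $u$ are the factors of $uu$ of length at most $|u|$.

A *system* [5] consists of $K$ component types and an interaction formula $\Gamma$. A component type is a finite automaton in which each transition is labelled by its own *port*. The formula $\Gamma$ is a sentence of IL1S, the first-order logic of $[n]$ with order, successor modulo $n$, and a monadic predicate for each port.

The instance of size $n\ge2$ has one component of each type at each index $i\in[n]$. Its *interactions* are the minimal models of $\Gamma$ in which no component uses two ports. As in [4], different ports of one type may interact, which [5] excludes only for convenience. The instance is a Petri net with a place $(s,i)$ for each state $s$ and index $i$. Each interaction is a transition that moves the tokens of its participants as their ports prescribe.

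The $K$ components of index $i$ form *cell* $i$. We let $Q$ be the set of states of a cell, so a *configuration* is a word of $Q^n$. A *deadlock* is a configuration that enables no transition. A system is *deadlock-free* if no instance can reach a deadlock.

A *trap* is a set of places such that every transition with an input place in it has an output place in it. The *trap invariant* consists of the configurations that mark every initially marked trap. The deadlocks and the trap invariant are effectively regular languages over $Q$ [5].

### 2.1 The Width of a System

**Definition 1.** A *window* is a set $V\subseteq[n]$ of cells, and its *width* is $|V|$. Its *net* is obtained from the instance by deleting the places outside $V$ and keeping all transitions. A configuration *passes* $V$ if its restriction to $V$ is reachable in this net.

Runs can be restricted, so a configuration that passes $V$ passes every subset of $V$. The windows of [5] consist of individual components. Using whole cells changes widths by a factor of at most $K$.

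**Definition 2.** A *$w$-survivor* is a deadlock that passes every window of width at most $w$. The *width* $W(n)$ of a system is the least $w\ge1$ such that no instance of size at most $n$ has a $w$-survivor, or $\infty$ if there is no such $w$. Survivors *with traps* must also satisfy the trap invariant, and they define $W^{\mathrm{tr}}(n)$ in the same way.

Both functions are nondecreasing. In a deadlock-free system, a $w$-survivor has size greater than $w$, because the whole instance is a window.

**Definition 3.** A function $f:\{1,2,\ldots\}\to\{2,3,\ldots\}$ is *admissible* if:

- it is nondecreasing and unbounded;
- $f(2n)=O(f(n))$, and $f(n)\le n/2$ for all large $n$;
- $f(n)$ is computable from $n$ in binary using space $O(f(n)+\log n)$.

For fixed $f$, the *$f$-test* asks whether a given system satisfies $W(n)\le f(n)$ for all $n\geq 2$. With traps, it asks the same of $W^{\mathrm{tr}}$.

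Equivalently, the test asks that for every $n$ there be no $f(n)$-survivor of size $n$. Suitably rounded, $\log\log n$, $\log n\,(\log\log n)^k$ for integers $k\ge0$, and $\sqrt n$ are admissible.

We first record, in the form needed later, why constant width is decidable. The *gaps* of a window $V$ are the $|V|+1$ possibly empty intervals before, between and after its cells.

**Lemma 1.** *For each system one can compute $t\ge1$ such that lengthening a gap of length at least $t$ by a multiple of $t$ does not change the net of a window, up to renaming cells and duplicating transitions. For each $w$, the $w$-survivors, with or without traps, form an effectively regular language.*

*Proof*: The interactions are definable in WS1S, so a finite automaton accepts them as words over sets of ports. Let $R$ relate two of its states if some letter leads from the first to the second. The set of restrictions of interactions to a window depends only on the relations $R^g$, for the successive gap lengths $g$. Choose $t$ with $R^{2t}=R^t$. Then $R^{g+t}=R^g$ for all $g\ge t$.

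The windows of width at most $w$ thus fall into finitely many WS1S-definable classes, each with one finite net. Enumerating the reachable markings of these nets gives a WS1S definition of the survivors. ∎

## 3 Shortening Survivors

A lower bound on an unbounded width follows from showing that survivors, when they exist, can be taken short. Pumping gives a first bound, valid for every architecture.

**Theorem 1.** *For each system there is a constant $C$ such that, if there is a $w$-survivor, then there is one of size at most $C^w$. Hence $W$ is bounded or $W(n)=\Omega(\log n)$. The same holds with traps.*

*Proof*: Take $t$ from Lemma 1 and put $\ell=(w+1)t$. Let $D$ be a deterministic automaton for the deadlocks, intersected with the trap invariant if traps are used. Let $u$ be a shortest $w$-survivor, of size $n$.

Suppose that $n>\ell+|D|\,t\,|Q|^\ell$. Then there are $i<j\le n-\ell$ such that $i\equiv j \pmod t$, $u[i,i+\ell)=u[j,j+\ell)$, and $D$ is in the same state after reading $u[0,i)$ and $u[0,j)$. The word $u'=u[0,i)\,u[j,n)$ is accepted by $D$ and has length at least $\ell\ge2$. Moreover,
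$$u'_x=u_x\ \text{ for } x<i+\ell,\qquad u'_x=u_{x+j-i}\ \text{ for } x\ge i .$$

A window of $u'$ of width at most $w$ misses some interval of $t$ cells inside $[i,i+\ell)$. Shift its cells to the right of that interval by $j-i$. The result is a window of $u$ with the same contents and, by Lemma 1, the same net. So $u'$ is a shorter $w$-survivor, a contradiction.

If $W$ is unbounded, there are $w$-survivors for all $w$, and therefore $W(C^w)>w$. ∎

### 3.1 Symmetric Rings

A *symmetric ring of range $r\geq1$* is a system whose formula has the form
$$\exists x.\ \bigvee_h\bigwedge_j p_{hj}(\mathrm{succ}^{a_{hj}}(x)),\qquad 0\le a_{hj}\le r .$$
Our running example and that of [5] have range 1. For $n>2r$, the interactions are the rotations of a fixed finite list of *rules*, each involving cells among $0,\ldots,r$.

Place these rules at every position of $\mathbb Z$ and keep only the cells $0,\ldots,\ell-1$. We call the resulting net the *open segment* of length $\ell$. It is the net of any $\ell\le n-r$ consecutive cells in a ring of size $n>2r$.

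The *local language* of the ring consists of the words that are reachable in the open segment of their length and enable no rule lying wholly inside it. This language is factorial.

**Lemma 2.** *Let $L$ be the local language, $u$ a configuration of size $n>2r$, and $\ell\le n-r$.*

1. *If $u$ is an $\ell$-survivor, then its cyclic factors of length $\ell$ are in $L$.*
2. *If $\ell>r$ and these factors are in $L$, then $u$ is an $\lceil\ell/r\rceil$-survivor.*

*Proof*: The first point is immediate. For the second, every interaction lies within $r+1\le\ell$ consecutive cells, so $u$ is a deadlock.

Split a window of width $w\le\lceil\ell/r\rceil$ into clusters, by linking cells at cyclic distance at most $r$. No transition touches two clusters, so it suffices that $u$ passes each cluster. Each one lies within $(w-1)r+1\le\ell$ consecutive cells, which $u$ passes. ∎

For a factorial language $L\subseteq Q^+$, let $\gamma(\ell)$ be the least $n\ge2\ell$ such that some word of length $n$ has all its cyclic factors of length $\ell$ in $L$. Put $\gamma(\ell)=\infty$ if there is none. Pumping bounds each finite value by $2^{O(\ell)}$ separately. The next lemma bounds all scales together.

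**Lemma 3.** *If $\gamma(3^m)$ is finite, then*
$$\sum_{k=0}^{m-1}\frac{\log\gamma(3^k)}{3^{k+1}}\ \le\ \log|Q|+1 .$$

*Proof*: Let $u$ be a word witnessing that $\gamma(3^m)$ is finite. Read $uuu\cdots$ from a uniformly random position of the first copy. This gives a stationary random sequence whose factors of length at most $3^m$ are in $L$. Let $H_\ell$ be the Shannon entropy of $\ell$ consecutive letters.

Fix $k<m$, and put $\ell=3^k$ and $d_k=3H_\ell-H_{3\ell}$. We show that
$$\gamma(\ell)\le2\ell\cdot2^{d_k}.\tag{1}$$
Cut the sequence into blocks $X_0,X_1,\ldots$ of length $\ell$, and let $\pi$ be their common distribution. For $j\geq1$, consider the random set of blocks that could replace $X_j$:
$$E_j=\{v\in Q^\ell\mid X_{j-1}\,v\,X_{j+1}\in L\}.$$

Given $X_{j-1}$ and $X_{j+1}$, the conditional distribution of $X_j$ is supported on $E_j$. Its relative entropy with respect to $\pi$ is therefore at least $-\log\pi(E_j)$. Averaging gives
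$$\mathbb E[-\log\pi(E_j)]\le I(X_j;X_{j-1},X_{j+1})=H_\ell+H(X_{j-1},X_{j+1})-H_{3\ell}\le d_k .$$
By Jensen's inequality, $\mathbb E[\pi(E_j)]\ge2^{-d_k}$.

Let $s=\lfloor2^{d_k}\rfloor+1$. The sum $\pi(E_1)+\pi(E_3)+\cdots+\pi(E_{2s-1})$ has expectation greater than 1. In some outcome, therefore, two of these sets $E_i,E_j$, with $i<j$, share a block $v$. Consider the word
$$z=v\,X_{i+1}\cdots X_{j-1}.$$
It has $j-i$ blocks, where $2\le j-i\le2\cdot2^{d_k}$. Any two cyclically consecutive blocks of $z$ form a word of $L$. For $vX_{i+1}$ this holds because $v\in E_i$, for $X_{j-1}v$ because $v\in E_j$, and the other pairs occur in the sequence. Every cyclic factor of length $\ell$ lies within such a pair, which proves (1).

Finally, the quantities $d_k$ telescope:
$$\sum_{k<m}\frac{d_k}{3^{k+1}}=\sum_{k<m}\Big(\frac{H_{3^k}}{3^k}-\frac{H_{3^{k+1}}}{3^{k+1}}\Big)\le H_1\le\log|Q| .$$
The factors $2\ell$ in (1) contribute at most $\sum_{k\ge0}3^{-k-1}\log(2\cdot3^k)=\frac12+\frac{\log3}4<1$. ∎

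**Theorem 2.** *For every deadlock-free symmetric ring, either $W$ is bounded or*
$$\sum_{n\ge2}\frac1{n\,W(n)}<\infty .$$

*Proof*: Suppose that $W$ is unbounded, and define $\gamma$ from the local language. For every $\ell$ there is a $(2\ell+2r)$-survivor, and its size exceeds $2\ell+2r$. By Lemma 2(1), $\gamma(\ell)$ is finite. Lemma 3 now shows that $\sum_k3^{-k}\log\gamma(3^k)$ converges.

Let $k_0$ be least with $3^{k_0}>r$. By Lemma 2(2),
$$W(\gamma(3^k))>3^k/r\qquad\text{for } k\ge k_0.\tag{2}$$
Assign to each $n\ge\gamma(3^{k_0})$ the least $k>k_0$ with $n<\gamma(3^k)$. Then $n\ge\gamma(3^{k-1})$, so $W(n)>3^{k-1}/r$. The numbers assigned to $k$ contribute at most $r\,3^{1-k}\ln\gamma(3^k)$ to the series, and these contributions are summable. ∎

***Remark.*** The collapse is quantitative. Suppose that $W(n)\le c\log n$ for all $n\ge2$, and that there is a $(2\cdot3^m+2r)$-survivor. Then (2) holds for $k_0\le k<m$, so each corresponding term of Lemma 3 exceeds $1/(3cr)$. Hence $m\le k_0+3cr(\log|Q|+1)$. A symmetric ring proved by windows of width $c\log n$ is thus proved by windows of constant width $(2|Q|)^{O(cr)}$. ■

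## 4 Building Systems of Prescribed Width

We now show that Theorems 1 and 2 are optimal. The first step turns the design of a system into the design of a language.

A rule $s\to s'$ denotes an interaction of one cell, and a rule $s_1\,s_2\to s_1'\,s_2'$ an interaction of a cell with its right neighbour. Each rule has its own ports. In an open segment, the first cell can execute the right half of a binary rule alone, and the last cell the left half.

**Lemma 4.** *From a linear bounded automaton accepting a factorial language $L\subseteq A^+$, one can build a deadlock-free symmetric ring $\mathrm{Ring}(L)$, of range 1 and with one component type, whose deadlocks are the words over $A$ and whose local language is $L$.*

*Proof*: We put the automaton $M$ in the following standard form. Each tape square holds a read-only letter and a work symbol. The first square carries a left mark and the last a right mark. The head starts on the last square in state *start*, with all work symbols blank. It accepts by entering a halting state *ok*, which it does only on the last square and with all work symbols blank again.

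A cell is in one of three kinds of state:

- *idle*, which is the initial state $\iota$;
- *finished*, which is a letter of $A$;
- *working*, which records a tape square with its marks and, possibly, the head with its state.

The rules are as follows.

- **R0.** $s\to s$, for every state $s$ that is not finished.
- **R1.** $\iota\,\iota\to\iota\,x$, where $x$ is a blank square with any letter, both marks, and the head in state *start*.
- **R2.** The moves of $M$. A move between two squares requires both cells to be working, the left one without a right mark and the right one without a left mark.
- **R3.** $x\,b\to x'\,y$, where $x$ has the right mark and the head in state *ok*, and $b$ is finished. Here $x'$ is $x$ without the head and the right mark. The square $y$ is blank, with letter $b$, only the right mark, and the head in state *start*.
- **R4.** $x\,b\to a\,b$, where $x$ is working, has letter $a$ and has no right mark, and $b$ is finished.

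Once a cell has a letter, that letter never changes. Every rule needs an unfinished cell, and R0 is enabled on each such cell, so the deadlocks are the words over $A$. Only R1 removes an idle cell, and it leaves another one. Hence no instance reaches a deadlock.

It remains to show that a word $u\in A^\ell$ is reachable in the open segment if and only if $u\in L$.

"⇐" For $p=\ell-1,\ldots,0$ in turn, we finish cell $p$, assuming that the cells up to $p$ are idle and the later ones are finished. Apply R1 to give cell $p$ the letter $u_p$. For $e=p,\ldots,\ell-1$, run $M$ to acceptance on $u_p\cdots u_e$, which belongs to $L$, and then apply R3 at cell $e$. The last of these applications uses only the left half of R3. The left half of R4 now finishes cell $\ell-1$, and R4 finishes cells $\ell-2,\ldots,p$.

"⇒" Cell 0 leaves $\iota$ by R1. We claim that, from then until R3 is applied with the head of this computation on cell $\ell-1$, some prefix of cells $0,\ldots,e$ holds a reachable configuration of $M$ on input $u_0\cdots u_e$. This is true initially, with $e=0$.

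No rule applies to cell 0 as the right participant, because that cell is working and has a left mark. Inside the prefix, only R0 and R2 apply. The only rule that can apply to cell $e$ as the left participant is R3, and only after $M$ has accepted. If $e<\ell-1$, it produces the initial configuration of $M$ on $u_0\cdots u_{e+1}$. This proves the claim.

Cell 0 eventually finishes, so R3 is eventually applied with $e=\ell-1$. Hence $M$ accepts $u$. ∎

Lemmas 2 and 4 describe the survivors of $\mathrm{Ring}(L)$:

> (∗) For $2\le w<n$, the $w$-survivors of size $n$ are the words of $A^n$ whose cyclic factors of length $w$ are in $L$. For $w\ge n$ there are none.

The constructions below have a parameter $h\in\{1,2,\ldots,\infty\}$, the running time of a given Turing machine on the empty input. The condition $j\le h$ can be checked in space $O(j)$. The case $h=\infty$ gives the examples, and comparing it with finite $h$ gives undecidability.

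### 4.1 Counters Without an Origin

**Proposition 1.** *Let $f$ be admissible, with $\sum_n1/(nf(n))<\infty$. From a Turing machine one can build a deadlock-free symmetric ring of range 1 such that:*

1. *if $h=\infty$, it passes the $f$-test and $W=\Theta(f)$;*
2. *if $h<\infty$, it fails the $f$-test.*

*Proof*: Let $p_j$ be the largest power of two smaller than $f(2^j)$. The sequence $p_j$ is nondecreasing, and $\sum_j1/p_j$ converges by Cauchy condensation. Choose $j_0\ge1$ such that $\sum_{j\ge j_0}1/p_j\le1$ and $p_j\le2^j$ for all $j\ge j_0$.

For $j=j_0,j_0+1,\ldots$, let $P_j$ be the residue class modulo $p_j$ of the least natural number not covered by the earlier classes. The earlier moduli divide $p_j$, and the earlier classes have total density less than 1. So $P_j$ exists and is disjoint from them. The positions in $P_j$ will store bit $j$ of their own index, that is, the bit of weight $2^j$.

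Let $A=[2^{j_0}]\times\{0,1\}$. Call $i\in\mathbb N$ a *phase* of $u\in A^+$ if, for every $s<|u|$:

- the first entry of $u_s$ is $(i+s)\bmod2^{j_0}$;
- the second entry of $u_s$ is bit $j$ of $i+s$, whenever $i+s\in P_j$, $p_j\le|u|$ and $j\le h$.

Let $L_h$ be the set of words that have a phase. If $i$ is a phase of $u$, then $i+s$ is a phase of every factor starting at $s$. So $L_h$ is factorial.

The language $L_h$ is recognizable in linear space. At most $|u|$ indices $j\ge j_0$ satisfy $p_j\le|u|$, and they form an initial interval. It therefore suffices to try phases of $j_0+|u|$ bits. For each phase we go through these indices in order, keeping a bitmap of the covered numbers below $|u|$. By admissibility, computing the $p_j$ up to the first one exceeding $|u|$ takes space $O(|u|)$. Our system is $\mathrm{Ring}(L_h)$.

*Upper bound for $h=\infty$.* Given $n\geq2$, let $J=\lfloor\log n\rfloor$. Put $\ell=p_J$ if $J\ge j_0$, and $\ell=1$ otherwise. In both cases $\ell+1\le f(n)$.

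We claim that any two phases $i,i'$ of a word of length $\ell$ agree modulo $2^{J+1}$. They agree modulo $2^{j_0}$. Suppose that they agree modulo $2^j$, with $j_0\le j\le J$. Since $p_j$ divides $2^j$, some $s<p_j\le\ell$ puts both $i+s$ and $i'+s$ in $P_j$. These two numbers then have the same bit $j$, so they agree modulo $2^{j+1}$. The claim follows by induction.

If there were an $(\ell+1)$-survivor of size $n$, then by (∗) its cyclic factors of length $\ell+1$ would have phases. The phases of its successive cyclic factors of length $\ell$ would thus increase by one modulo $2^{J+1}$. Going once around the ring shows that $2^{J+1}$ divides $n$, which is impossible. So the ring passes the $f$-test.

*Lower bounds.* For $J\ge j_0$, define an infinite word $y$. The first entry of $y_i$ is $i\bmod2^{j_0}$. The second entry is bit $j$ of $i$ if $i\in P_j$ with $j<J$, and 0 otherwise. The word $y$ has period $2^J$.

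Every factor of $y$ shorter than $p_J$ has its starting position as a phase. By (∗), for large $J$,
$$W(2^J)\ge p_J\ge f(2^J)/2 .$$
Since $f(2n)=O(f(n))$, this gives $W=\Omega(f)$.

If $J>h$, then all factors of $y$ belong to $L_h$. For large $J$, one period of $y$ is then an $f(2^J)$-survivor of size $2^J$, so the test fails. ∎

### 4.2 Counters With an Origin

If every survivor must contain an origin, the counters need not share space. They can follow one another in order of size, starting at the origin.

Let $f=\Omega(\log n)$ be admissible. Choose $i_0\ge1$ and a base $\beta$ such that $\lfloor f(i)/2\rfloor\ge3$ and $i<\beta^{\lfloor f(i)/2\rfloor-2}$ for all $i\ge i_0$. We define *blocks* $B(i)$, of length $g(i)$:

- For $i<i_0$, the block $B(i)$ is a letter of its own, and $g(i)=1$. We write $\vdash$ for $B(0)$.
- For $i\ge i_0$, we put $g(i)=\lfloor f(i)/2\rfloor$. The block consists of an opening bracket, the number $i$ written with $g(i)-2$ digits in base $\beta$, and a closing bracket.

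The function $g$ is nondecreasing, and $2g(i)\le f(i)$ for $i\ge1$. Let $A$ be the alphabet of the blocks, and define infinite words by $x(i)=B(i)\,x(i+g(i))$. Put
$$a_0=0,\qquad a_{t+1}=a_t+g(a_t),\qquad z_t=B(a_0)\cdots B(a_t).$$
Thus $z_t$ is the prefix of $x(0)$ of length $a_{t+1}$.

Let $L'_h$ consist of the words $u\in A^+$ with the following property: every suffix of $u$ that begins with a block $B(i)$, where $g(i)\le h$, is a prefix of $x(i)$.

**Lemma 5.** *The language $L'_h$ is factorial, is effectively recognizable in linear space, and contains no word of ${\vdash}A^*{\vdash}$. Moreover:*

1. *If $h=\infty$ and $z\in{\vdash}A^*$, then $z{\vdash}$ has a factor of length at most $f(|z|)$ outside $L'_h$.*
2. *The factors of $z_tz_t$ of length at most $g(a_t)$ are in $L'_h$.*
3. *If $h<\infty$, there is $c\ge1$ such that, for all $t$, the factors of $z_tz_t$ of length at most $|z_t|-c$ are in $L'_h$.*

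*Proof*: Factoriality is immediate. The letter $\vdash$ occurs in $x(0)$ only at the start, which excludes ${\vdash}A^*{\vdash}$.

To check whether a bracketed number $i$ in $u$ is a block, we compute $f(i)$ within space $O(|u|)$. If a suitable such bound is exceeded, then $g(i)>|u|$ and the answer is no. Each block of $x(i)$ is at most a constant factor longer than the previous one, so the first $|u|$ letters of $x(i)$ can also be generated in linear space.

(1) Let $t$ be largest such that $z_t$ is a prefix of $z$. Take the factor of $z{\vdash}$ that starts at $a_t$ and has length $g(a_t)+g(a_{t+1})$, truncating it if the word ends earlier. Its length is at most $2g(|z|)\le f(|z|)$, and it begins with $B(a_t)$. If it contains the final $\vdash$, it is not a prefix of $x(a_t)$. Otherwise it differs from $B(a_t)B(a_{t+1})$, by the choice of $t$.

(2) The only occurrences of blocks in $z_tz_t$ are those from which the word is built. Hence a constraint can be violated only by a factor that contains a whole block of the first copy and extends into the second. Such a factor contains $B(a_t){\vdash}$, so it is longer than $g(a_t)$.

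(3) Choose $c$ with $g(c)>h$. The block in the preceding argument must now start before position $c$, so the factor is longer than $|z_t|-c$. ∎

An origin can be imposed by the architecture or by a trap. By a *pipeline* we mean a system with the same unary rules on all cells, the same binary rules on all pairs $(i,i+1)$ with $i<n-1$, and possibly further unary rules on the first and last cells. Pipelines are expressible in IL1S [5].

**Proposition 2.** *Let $f=\Omega(\log n)$ be admissible. From a Turing machine one can build a deadlock-free pipeline, considered without traps, and a deadlock-free symmetric ring of range 1, considered with traps, such that:*

1. *if $h=\infty$, both pass the $f$-test and have width $\Theta(f)$;*
2. *if $h<\infty$, both fail the $f$-test.*

*Proof*: We modify $\mathrm{Ring}(L'_h)$ in two ways.

*The pipeline.* Remove the interactions from cell $n-1$ to cell 0. Let cell 0 execute the right half of R1 alone, and cell $n-1$ the left halves of R3 and R4. Give these two cells a self-loop on every finished state other than $\vdash$. The deadlocks are now the words of ${\vdash}A^*{\vdash}$.

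In every interval of cells, the reachable words over $A$ are exactly those of $L'_h$. Indeed, the direction "⇐" of Lemma 4 uses only the three halves that we provided. The direction "⇒" applies because, apart from self-loops, the interval has no transition that the open segment lacks. Taking the whole pipeline as the interval shows that it is deadlock-free. Nonadjacent intervals share no transition, so the $w$-survivors are the words of ${\vdash}A^*{\vdash}$ whose factors of length at most $w$ are in $L'_h$.

*The ring.* Add a second component type, with initial state $\top$ and another state $\bot$ that no transition enters. Add the following rules.

- **G1.** In one cell, the two components move $\iota\to{\vdash}$ and $\bot\to\top$.
- **G2.** For any $a\in A$, the components of one cell move $\iota\to a$ and $\bot\to\top$, while the first component of the next cell moves $\iota\to\iota$.

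In the net of a window, each of these rules is either never enabled or changes nothing. So reachability is unaffected, and deadlocks containing $\bot$ are refuted at width 1. Consider a deadlock $u\in A^n$ with all second components in $\top$. We show that it satisfies the trap invariant if and only if it contains $\vdash$.

The places whose state is $\iota$ or has the letter $\vdash$ form an initially marked trap. Indeed, letters never change, and every rule that consumes $\iota$ produces $\iota$ or $\vdash$. If $u$ does not contain $\vdash$, it misses this trap.

Conversely, let $u_i={\vdash}$, and let $T$ be a trap that the deadlock misses. Then $T$ contains no place $(\top,j)$. Rule G1 at cell $i$ has no output place in $T$, so $(\iota,i)\notin T$. Next, rule G2 at cell $i-1$, with $a=u_{i-1}$, has no output place in $T$, so $(\iota,i-1)\notin T$. Continuing around the ring shows that $T$ is not initially marked.

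Thus the survivors with traps are those described by (∗) that contain $\vdash$.

*The bounds.* Let $h=\infty$. By Lemma 5(1), neither system has an $f(n)$-survivor of size $n$. For the ring, we apply the lemma after rotating the word to start with $\vdash$.

By Lemma 5(2), for large $t$, the words $z_t{\vdash}$ and $z_t$ are $g(a_t)$-survivors of the pipeline and the ring, respectively. For large $t$ we also have $a_{t+1}\le2a_t$. So if $a_{t+1}<n\le a_{t+2}$, then $n\le4a_t$, and the width at $n$ exceeds $g(a_t)=\Omega(f(n))$.

If $h<\infty$, Lemma 5(3) makes the same words $(|z_t|-c)$-survivors. Since $f(n)\le n/2$ for large $n$, both tests fail. ∎

## 5 Deciding the Test

The bounds of §3 and the constructions of §4 together give the thresholds announced in the introduction.

**Theorem 3.** *Let $f$ be admissible. For symmetric rings without traps, call $f$ large if $\sum_n1/(nf(n))<\infty$. For symmetric rings with traps, for pipelines without traps, and for arbitrary systems with or without traps, call $f$ large if $f=\Omega(\log n)$. In each of these settings:*

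1. *If $f$ is not large, every system of width $O(f)$ has bounded width, and the $f$-test is decidable.*
2. *If $f$ is large, some system has width $\Theta(f)$, and the $f$-test is undecidable, even for systems known to be deadlock-free.*

*Proof*: Point (2) follows from Propositions 1 and 2 and the undecidability of the halting problem.

For point (1), a system of width $O(f)$ is deadlock-free. If its width were unbounded, then $f$ would be large, by Theorem 2 for symmetric rings without traps and by Theorem 1 in the other settings.

To decide the test, perform the following two checks for $w=2,3,\ldots$

- If the instance of size $w$ has an $f(w)$-survivor, answer no.
- Use Lemma 1 to decide whether any instance has a $w$-survivor. If none has, only the finitely many sizes $n$ with $f(n)<w$ can fail the test. Check those directly and answer accordingly.

If the test fails, the first check eventually detects it, unless an answer has already been given. If the test succeeds, the width is at most $f$, hence bounded, and the second check eventually gives an answer. ∎

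***Remark.*** Width here refers to windows explored against an unconstrained environment, as in [5]. Our examples are hard for that method, but need not be hard for others. For instance, "some cell is idle" is an inductive invariant of every $\mathrm{Ring}(L)$. ■

## 6 Conclusions and Future Work

In each setting of Theorem 3, letting the windows grow at an admissible rate proves new systems exactly when it makes the test undecidable. On symmetric rings without traps, even width $\log n\log\log n$ proves nothing beyond constant width, because the information needed to exclude short cycles at all scales is limited by the entropy of a single cell. A boundary, or a trap asserting that a marker exists, lowers the threshold to $\log n$.

We have not treated the tree architectures sketched in [5]. It would also be interesting to find the possible growth rates when each instance may use its own optimal Ashcroft invariant in place of the one computed from windows.

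## References

1. Abdulla, P.A., Haziza, F., Holík, L.: All for the price of few. VMCAI 2013.
2. Apt, K.R., Kozen, D.: Limits for automatic verification of finite-state concurrent systems. Inf. Process. Lett. 22(6), 1986.
3. Ashcroft, E.A.: Proving assertions about parallel programs. J. Comput. Syst. Sci. 10(1), 1975.
4. Bozga, M., Esparza, J., Iosif, R., Sifakis, J., Welzel, C.: Structural invariants for the verification of systems with parameterized architectures. TACAS 2020. arXiv:2002.07672.
5. Bozga, M., Iosif, R., Sifakis, J.: Structural invariants for parametric verification of systems with almost linear architectures. arXiv:1902.02696, 2019.
6. Bressaud, X., Quas, A.: Rate of approximation of minimizing measures. Nonlinearity 20(4), 2007.
7. Chang, Y.-J., Kopelowitz, T., Pettie, S.: An exponential separation between randomized and deterministic complexity in the LOCAL model. FOCS 2016.
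8. Czerner, P., Esparza, J., Krasotin, V., Welzel-Mohr, C.: Computing inductive invariants of regular abstraction frameworks. CONCUR 2024. arXiv:2404.10752.
9. Esparza, J., Raskin, M., Welzel, C.: Computing parameterized invariants of parameterized Petri nets. Fundam. Inform. 187, 2022. arXiv:2103.10280.
10. Farzan, A., Klumpp, D., Podelski, A.: Commutativity simplifies proofs of parameterized programs. POPL 2024. arXiv:2311.02673.
11. Hoenicke, J., Majumdar, R., Podelski, A.: Thread modularity at many levels: a pearl in compositional verification. POPL 2017.
12. Jacobs, K., Keane, M.: 0-1-sequences of Toeplitz type. Z. Wahrscheinlichkeitstheorie verw. Geb. 13, 1969.
13. Padon, O., Immerman, N., Shoham, S., Karbyshev, A., Sagiv, M.: Decidability of inferring inductive invariants. POPL 2016.
14. Stearns, R.E., Hartmanis, J., Lewis, P.M.: Hierarchies of memory limited computations. Symposium on Switching Circuit Theory and Logical Design, 1965.
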